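# A Short Proof that Semi-supervised Learning is Effective on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Globerson, Livni and Shalev-Shwartz (2017) proved that, for the class of algebraic sets, knowing the distribution of the unlabeled data can reduce the number of labels needed by an arbitrarily large factor, even when that distribution has no atoms. Their lower bound rests on geometric measure theory. We give an elementary proof of their theorem. The two classes are placed on the graphs of $p$ and $p+1$ for a random polynomial $p$. The lower bound then follows from one interpolation polynomial and the fact that a large cube almost coincides with a fixed translate of itself. The proof covers every accuracy for which the statement is true and every confidence level. It also improves the dependence on the degree $d$ from $\sqrt d$ to $d$.

## 1. Introduction

Labels are often the expensive part of a data set, and *semi-supervised learning* (SSL) tries to save them by using unlabeled points. To show that a saving is real, one must prove that no method of *supervised learning* (SL) achieves it from the labeled sample alone. This cannot be done with one fixed input distribution, since a supervised learner could have that distribution built in.

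Globerson et al. (2017), henceforth GLS, proved such a result in a geometric setting. Their hypotheses are algebraic sets and their data lie on two curves. A learner who knows the curves needs one label from each, whereas a learner who does not can be forced to use arbitrarily many.

The difficult half is the lower bound. GLS use the graphs of $p$ and $-p$. They draw labeled points from small balls, fit $p$ to the points, and use the coarea formula to reverse the order of sampling. This requires computing a Jacobian and controlling its dependence on the labels. A birthday argument then converts the points into an IID sample.

Here we replace the reflection $-p$ by the translate $p+1$. We draw $p$ first, with independent uniform coefficients, and then draw an ordinary IID sample. Consider a polynomial $q$ that vanishes at the first coordinates of the training points and equals $1$ at that of the test point. Adding $q$ to $p$ leaves the training sample unchanged, but moves the positive test point to the place of the negative one. If the coefficients of $p$ have a wide range, it also barely changes the distribution of $p$. So the learner cannot tell the two classes apart.

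Section 5 turns this observation into a complete proof. The only measure theory it uses is Fubini's theorem and bounded convergence. The only algebra used anywhere is that a nonzero univariate polynomial has finitely many roots.

## 2. Related Work

Learning with a known input distribution goes back to Benedek and Itai (1991), and Dudley et al. (1994) showed that this knowledge can affect learnability. Ben-David et al. (2008) conjectured that it saves at most a constant factor in labels unless the target is assumed to be compatible with the distribution. Darnstädt et al. (2013) gave a combinatorial example with an unbounded gap. Golovnev et al. (2019) then showed that, for projections of the Boolean cube, the gap is linear in the VC dimension. Niyogi (2013) obtained a separation on manifolds under a compatibility assumption.

The closest work is GLS. The theorem we prove is theirs, as are the semi-supervised learner and the idea of confusing a supervised learner with two random polynomial graphs. Our contribution is the choice of translated graphs and the resulting proof of the lower bound. Their result is discussed by Mey and Loog (2019) and Göpfert et al. (2019), and Dughmi and Pour (2026) give a recent account of the area. We know of no other proof of it.

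Two of our ingredients are familiar from other fields. Wide uniform priors are a classical device in minimax estimation of a location parameter (e.g., Girshick and Savage, 1951). The principle that a few values of a random polynomial reveal nothing about a further value underlies the secret sharing scheme of Shamir (1979). The proof of the main theorem uses no result from any of these works.

## 3. Problem setup

We use the model of GLS. The domain is $X=\mathbb R^r$ for any fixed $r\ge2$, and the labels are $Y=\{-1,1\}$. We abbreviate the point $(x_1,x_2,0,\dots,0)$ to $(x_1,x_2)$. Logarithms are natural unless a base is shown.

**Definition 1 (SL and SSL)** *A supervised learner $A$ maps each finite labeled sample $S$ to a classifier $A(S):X\to Y$. A semi-supervised learner $B$ is also given the distribution $P$ of the inputs, and outputs a classifier $B(S,P)$.*

The output need not belong to the hypothesis class. As usual, $(S,x)\mapsto A(S)(x)$ is taken to be measurable. This convention is implicit in GLS, who integrate the loss jointly over training and test points.

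For a target $h:X\to Y$, let $P_h$ be the law of $(x,h(x))$ with $x\sim P$, and let $\mathrm{err}^{P_h}(g)=P\{x:g(x)\ne h(x)\}$.

**Definition 2 (Sample complexity)** *For $\epsilon>0$ and $0<\delta<1$, set*
$$m(A,P_h,\epsilon,\delta)=\min\Big\{n\in\mathbb N:\ \mathop{\mathbb P}_{S\sim P_h^n}\big[\mathrm{err}^{P_h}(A(S))>\epsilon\big]<\delta\Big\},$$
*with $\min\emptyset=\infty$. For a semi-supervised learner, replace $A(S)$ by $B(S,P)$.*

GLS subtract the error of the best hypothesis in the class. That error is zero here, because the target belongs to the class. We write $\mathcal P_*$ for the family of *non-discrete* distributions, those under which every single point has probability zero.

### 3.1. The Hypothesis Class of Algebraic Sets

**Definition 3** *An algebraic set $V\subseteq X$ is the set of common zeros of a family of real polynomials. Let $h_V$ equal $1$ on $V$ and $-1$ elsewhere, and let $\mathcal H_{\rm alg}$ be the class of all such $h_V$.*

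### 3.2. Main Result

The following is Theorem 5 of GLS.

**Theorem 4** *There is a semi-supervised learner $B$ with the following property. For all $c>0$, $0<\epsilon<\frac14$ and $0<\delta<1$, and every supervised learner $A$, some $P\in\mathcal P_*$ satisfies both*
$$\sup_{h\in\mathcal H_{\rm alg}} m(B,P_h,\epsilon,\delta)<\frac2\epsilon\log\frac2\delta \tag{1}$$
*and*
$$\sup_{h\in\mathcal H_{\rm alg}} m(A,P_h,2\epsilon,\delta)>c\,\frac2\epsilon\log\frac2\delta. \tag{2}$$
*In particular, $B$ benefits from unlabeled data in the sense of GLS: the ratio of the two sample complexities can be made to exceed any constant.*

GLS do not specify a range for the parameters in their statement. Their proof (see their Theorem 25) treats $2\epsilon<\frac18$ and $\delta<\frac19$.

The range $\epsilon<\frac14$ cannot be enlarged. Indeed, let $A$ output the constant $(-1)^n$ on samples of size $n$. One of the two constants has error at most $\frac12$. Hence for $\epsilon\ge\frac14$ we have $m(A,P_h,2\epsilon,\delta)\le2$ for all $P$ and $h$, and Equation 2 fails for large $c$.

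### 3.3. The distributions $P^p$ and hypotheses $h_p$

Both bounds are proved for the following family.

**Definition 5** *For a real univariate polynomial $p$, consider the two disjoint algebraic curves*
$$V^p_b=\{(t,p(t)+b):t\in\mathbb R\},\qquad b\in\{0,1\}.$$
*Let $P^p$ be the law of $(t,p(t)+b)$, where $t$ is uniform on $[0,1]$ and $b$ is an independent fair bit. Let $h_p=h_{V_0^p}$.*

Since the first coordinate is uniform, $P^p\in\mathcal P_*$. Also, $P^p$ determines $p$, because the lower of the two arcs in its support is the graph of $p$ over $[0,1]$.

## 4. Upper Bound for the Semi-supervised Learner

A learner who knows $P^p$ only has to decide which of the two curves are positive. We use the empirical risk minimizer of GLS, specialized to these distributions.

**Definition 6 (The learner $B$)** *Given $S$ and $P^p$, the learner $B$ returns the hypothesis with the fewest mistakes on $S$ among*
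$$\mathcal H_p=\big\{h_U:\ U\in\{\emptyset,\ V_0^p,\ V_1^p,\ V_0^p\cup V_1^p\}\big\},$$
*breaking ties in the order listed. On distributions not of the form $P^p$ it returns $h_\emptyset$.*

**Theorem 7** *Let $P=P^p$, $h\in\mathcal H_{\rm alg}$ and $n\ge1$. With probability at least $1-2^{1-n}$ over $S\sim P_h^n$, the classifier $B(S,P)$ has error zero.*

**Proof** Write $h=h_V$. For each polynomial $f$ defining $V$, the univariate polynomial $t\mapsto f(t,p(t)+b)$ either is zero or has finitely many roots. So $V$ either contains $V_b^p$ or meets it in a finite set. Consequently $h$ agrees $P$-almost everywhere with some $h^*\in\mathcal H_p$.

Almost surely $h^*$ makes no mistake on $S$. If $S$ meets both curves, it is the only such member of $\mathcal H_p$, and $B$ returns it. The probability that $S$ misses one of the curves is $2\cdot2^{-n}$. ■

## 5. Lower Bound for the Supervised Learner

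We show that, for a suitable $p$, the error of a given supervised learner concentrates at $\frac12$. The argument in the introduction uses one test point and controls the mean of the error. Running it with two test points controls the second moment, which gives the result for every $\delta<1$.

### 5.1. Translating a Large Cube

**Lemma 8** *Fix $q\in\mathbb R^k$ and a bounded measurable $F:\mathbb R^k\to\mathbb R$. If $p$ is uniform on $[0,R]^k$, then*
$$\lim_{R\to\infty}\ \mathbb E_p\big[F(p+q)-F(p)\big]=0 .$$

**Proof** The expectation is the difference between the averages of $F$ over the cubes $q+[0,R]^k$ and $[0,R]^k$. The contributions of their intersection cancel. For $R>\max_j|q_j|$, the intersection fills a fraction $\prod_j(1-|q_j|/R)$ of each cube. This fraction tends to $1$, and $F$ is bounded. ■

### 5.2. Lower Bound – Main Statement and Proof

Write $D_p=(P^p)_{h_p}$ and $\mathrm{err}_p=\mathrm{err}^{D_p}$.

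**Theorem 9** *For every supervised learner $A$, integer $d\ge1$ and $\eta>0$, there is a polynomial $p$ of degree at most $d$ such that*
$$\mathop{\mathbb E}_{S\sim D_p^n}\Big[\big(\mathrm{err}_p(A(S))-\tfrac12\big)^2\Big]<\eta\qquad\text{for all }0\le n<d .$$

**Proof** Identify polynomials of degree at most $d$ with their coefficient vectors, and draw $p$ uniformly from $[0,R]^{d+1}$. Fix $n<d$. Independently of $p$, draw $\omega=(t_i,b_i)_{i=1}^n$ uniformly from $([0,1]\times\{0,1\})^n$. For each $p$, the sample
$$S_p=\Big(\big(t_i,\,p(t_i)+b_i\big),\ (-1)^{b_i}\Big)_{i=1}^n$$
has law $D_p^n$. Suppressing the dependence on $\omega$, put
$$g_p=A(S_p),\qquad \Delta_p(t)=g_p(t,p(t)+1)-g_p(t,p(t)).$$

**Step 1: The error as a difference.** The lower curve has label $1$ and the upper curve has label $-1$, so
$$\mathrm{err}_p(g_p)=\int_0^1\left(\frac{1-g_p(t,p(t))}4+\frac{1+g_p(t,p(t)+1)}4\right)dt=\frac12+\frac14\int_0^1\Delta_p(t)\,dt .$$
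Let $s,t$ be two further independent uniform points of $[0,1]$. By Fubini's theorem,
$$\mathbb E_p\,\mathbb E_\omega\Big[\big(\mathrm{err}_p(g_p)-\tfrac12\big)^2\Big]=\frac1{16}\,\mathbb E_{\omega,s,t}\,\mathbb E_p\big[\Delta_p(s)\Delta_p(t)\big]. \tag{3}$$

**Step 2: A translation that preserves the sample.** Fix $\omega,s,t$ with $t\notin\{s,t_1,\dots,t_n\}$, which holds almost surely. The polynomial
$$q(u)=\frac{u-s}{t-s}\,\prod_{i=1}^n\frac{u-t_i}{t-t_i}$$
has degree $n+1\le d$. It vanishes at every $t_i$, so $S_{p+q}=S_p$ and $g_{p+q}=g_p$ for all $p$. It also vanishes at $s$, so $\Delta_{p+q}(s)=\Delta_p(s)$. Finally, $q(t)=1$. Therefore the function $F(p)=\Delta_p(s)\,g_p(t,p(t))$ satisfies
$$F(p+q)-F(p)=\Delta_p(s)\big[g_p(t,p(t)+1)-g_p(t,p(t))\big]=\Delta_p(s)\Delta_p(t).$$
Neither $F$ nor $q$ depends on $R$, and $|F|\le2$. Lemma 8 gives $\mathbb E_p[\Delta_p(s)\Delta_p(t)]\to0$ as $R\to\infty$.

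Since $|\Delta_p(s)\Delta_p(t)|\le4$, bounded convergence shows that both sides of Equation 3 tend to $0$. Summing over $n<d$, we obtain for large $R$
$$\mathbb E_p\sum_{n=0}^{d-1}\ \mathop{\mathbb E}_{S\sim D_p^n}\Big[\big(\mathrm{err}_p(A(S))-\tfrac12\big)^2\Big]<\eta .$$
Hence for some $p$ the sum, and so each of its terms, is less than $\eta$. ■

### 5.3. Proof of the Main Result

**Proof [of Theorem 4]** Choose an integer $d>c\frac2\epsilon\log\frac2\delta$. Let $p$ be given by Theorem 9 with $\eta=(1-\delta)(\frac12-2\epsilon)^2$, and take $P=P^p\in\mathcal P_*$. Since $2\epsilon<\frac12$, Markov's inequality gives, for every $n<d$,
$$\mathop{\mathbb P}_{S\sim D_p^n}\big[\mathrm{err}_p(A(S))\le2\epsilon\big]<\frac{\eta}{(\frac12-2\epsilon)^2}=1-\delta .$$
Thus $m(A,P_{h_p},2\epsilon,\delta)\ge d$, which proves Equation 2.

For $n=\lfloor\log_2\frac2\delta\rfloor+1$ we have $2^{1-n}<\delta$. By Theorem 7, every $h\in\mathcal H_{\rm alg}$ satisfies
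$$m(B,P_h,\epsilon,\delta)\le n<2\log_2\frac2\delta<\frac2\epsilon\log\frac2\delta,$$
where the last two inequalities use $\delta<1$ and $\epsilon<\log 2$. This proves Equation 1. ■

## 6. Discussion

The proof also sharpens the result of GLS for classes of finite VC dimension. Take $r=2$. The hard target $h_p$ lies in the class $\mathcal G_d$ of graphs of polynomials of degree at most $d$. This class has VC dimension at most $d+1$, since $d+1$ positive points determine the graph. For fixed $\epsilon$ and $\delta$, we have shown that every supervised learner needs at least $d$ labels on some $P^p$, while $B$ needs $O(1)$. GLS obtain $\Omega(\sqrt d)$ and leave open whether a gap linear in the VC dimension is possible. Golovnev et al. (2019) found one on the Boolean cube. Theorem 9 shows that it also occurs for polynomial graphs under non-discrete distributions.

The agnostic variant mentioned by GLS follows with the same learner. The lower bound carries over, because realizable distributions are a special case. For the upper bound, the proof of Theorem 7 shows that every algebraic hypothesis agrees $P^p$-almost everywhere with one of the four members of $\mathcal H_p$. By Hoeffding's inequality, their four empirical errors are all within $\epsilon/2$ of the true errors, except with probability $8e^{-n\epsilon^2/2}$. So any $n>\frac2{\epsilon^2}\log\frac8\delta$ suffices for excess error $\epsilon$, whatever the conditional distribution of the labels.

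As in GLS, the learner $B$ is given the input distribution exactly. Göpfert et al. (2019) explain why an unbounded separation of this kind cannot hold with a number of unlabeled examples fixed in advance: a supervised learner could produce those examples by discarding labels.

## References

Shai Ben-David, Tyler Lu, and Dávid Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *Conference on Learning Theory*, pages 33–44, 2008.

Gyora M. Benedek and Alon Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.

Malte Darnstädt, Hans Ulrich Simon, and Balázs Szörényi. Unlabeled data does provably help. In *STACS*, pages 185–196, 2013.

Richard M. Dudley, Sanjeev R. Kulkarni, Thomas Richardson, and Ofer Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40(3):883–885, 1994.

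Shaddin Dughmi and Alireza F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

M. A. Girshick and L. J. Savage. Bayes and minimax estimates for quadratic loss functions. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 53–73, 1951.

Amir Globerson, Roi Livni, and Shai Shalev-Shwartz. Effective semi-supervised learning on manifolds. In *Conference on Learning Theory*, PMLR 65:978–1003, 2017.

Alexander Golovnev, Dávid Pál, and Balázs Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *International Conference on Machine Learning*, 2019. arXiv:1901.05515.

Christina Göpfert, Shai Ben-David, Olivier Bousquet, Sylvain Gelly, Ilya Tolstikhin, and Ruth Urner. When can unlabeled data improve the learning rate? In *Conference on Learning Theory*, 2019. arXiv:1905.11866.

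Alexander Mey and Marco Loog. Improvability through semi-supervised learning: A survey of theoretical results. arXiv:1908.09574, 2019.

Partha Niyogi. Manifold regularization and semi-supervised learning: Some theoretical analyses. *Journal of Machine Learning Research*, 14:1229–1250, 2013.

Adi Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.
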